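# PRICE IDENTIFICATION UNDER ENDOGENOUS BID CENSORING: A SIMPLER PROOF FROM ONE COMPLETION RULE AND ONE COLUMN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auction log lists all of a bidder's bids but shows the market price only for the auctions won. The main theorem of Anonymous (2026) describes what such a log says about the price distribution when bids and prices are dependent. Affiliation confines the price CDF between two explicit sharp bounds, and a concordance-ordered copula family determines it up to the largest bid. We give a simpler, self-contained proof of the whole theorem. The two bounds, originally obtained from different arguments and different extremal laws, come from one rule for filling in the lost prices, run at its smallest and largest slope. One construction and one comparison prove both, with no appeal to results on stochastic orders. Point identification follows from one equation for the auctions entered at the largest bid, with no recursion over prices. The proof also covers tables with empty cells.

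## 1 INTRODUCTION

A bidder in an advertising exchange needs the distribution of the price $Z$ that it competes against. Its log contains its own bid $B$ for every auction, and contains $Z$ when $Z\le B$. The joint law of $(Z,B)$ is therefore a table with one visible triangle and known column totals. When bids and prices share a cause, the hidden triangle cannot be filled in by assuming independence.

Theorem 1 of Anonymous (2026) settles this problem under two weaker assumptions, and that paper's estimator and its guarantee rest on it. Part (i) gives sharp bounds under affiliation. Part (ii) gives point identification within a copula family.

The original proof, the only one we know, has three components. The lower bound passes from the likelihood-ratio order to the hazard-rate order and is attained by a proportional completion of the table. The upper bound uses an induction over bids and is attained by a front-loaded completion. Point identification finds the dependence parameter at the smallest bid and then climbs the price grid by a copula-graphic recursion.

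Our contribution is to merge the first two components and remove the recursion from the third. Proportional completion is front-loading at the smallest slope that still places all the lost mass. Leaving the slope free therefore proves both bounds together (Section 2.2). For part (ii), the column of the largest bid is visible at every price the theorem covers. One identity for that column gives both the parameter and the CDF (Section 2.3).

## 2 PROBLEM SETUP AND THEORY

**Notation.** The price $Z$ and the bid $B$ take values in $\{1,\dots,K\}$, with CDFs $F$ and $G$ and joint pmf $\pi(z,b)$. Prices index rows and bids index columns. For a set $I$ of rows, $\pi(I,b)=\sum_{z\in I}\pi(z,b)$. Let $W=\mathbf 1\{Z\le B\}$ and $\ell(b)=\pi((b,K],b)$. The log determines $G$ and the *win cells* $\pi(z,b)$, $z\le b$, and hence $\ell$. A *completion* is any joint law with the same $G$ and the same win cells.

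The letters $a,b,b'$ range over the support of $B$, whose extremes are $b_0$ and $b_{\max}$. The support point after $b$ is $b^+$, and $\lceil j\rceil$ is the first support point at or above $j$. The law is *affiliated* (Milgrom & Weber, 1982) if

$$\pi(z',b)\,\pi(z,b')\le\pi(z,b)\,\pi(z',b')\qquad\text{for all } z<z',\ b<b'. \tag{1}$$

### 2.1 What the theorem asserts

The bounds are built from the observable ratios

$$\kappa_b=\min\Big\{\frac{\pi(z,b)}{\pi(z,b^+)}: z\le b,\ \pi(z,b^+)>0\Big\},\qquad d(j)=\frac{\pi(j,\lceil j\rceil)}{\pi([j,K],\lceil j\rceil)},$$

defined for $b<b_{\max}$ and $j\le b_{\max}$. For $k\le b_{\max}$, put

$$F_L(k)=\mathbb P(W{=}1,Z\le k)+\sum_{b<k}\ell(b)\Big[1-\prod_{j=b+1}^k(1-d(j))\Big],$$

$$F_U(k)=\mathbb P(W{=}1,Z\le k)+\sum_{b<k}M_b(k),$$

$$M_b(k)=\min\Big\{\ell(b),\ \kappa_b\big[\pi\big((b,\min(k,b^+)],b^+\big)+\mathbf 1\{b^+<k\}M_{b^+}(k)\big]\Big\}.$$

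These are the formulas of Anonymous (2026, Appendix A.3). Where empty cells leave them undefined, we read $0/0=0$, $\min\emptyset=\infty$ and $\infty\cdot0=\infty$. The last convention matters. The affiliated law $\pi(2,1)=\pi(3,3)=1/2$ has $F(2)=1/2$, whereas $\infty\cdot0=0$ would give $F_U(2)=0$.

**Theorem 1** (Anonymous, 2026, Theorem 1)**.**

(i) *If $\pi$ is affiliated, then $F_L(k)\le F(k)\le F_U(k)$ for all $k\le b_{\max}$. Some affiliated completion has price CDF $F_L$ on this whole range, and some affiliated completion has price CDF $F_U$ on it.*

(ii) *Let $\{C_\theta\}$ be copulas indexed by a linearly ordered set, with densities $c_\theta>0$ on $(0,1)^2$, such that $C_\theta(u,v)$ strictly increases in $\theta$ for each $(u,v)\in(0,1)^2$. Assume $\mathbb P(Z\le z,B\le t)=C_\theta(F(z),G(t))$ for all $z,t$, with $b_0<b_{\max}$ and $0<F(b_0)<1$. Then $G$ and the win cells determine $\theta$ and $F(1),\dots,F(b_{\max})$, and these can be recovered one after another.*

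### 2.2 What affiliation leaves free

Fix $b<b_{\max}$. For $k>b$, write

$$T_b(k)=\pi((b,k],b),\qquad Y_b(k)=\pi((b,k],b^+)$$

for the masses that two neighboring columns place on the same rows. The total $m_b=Y_b(K)$ is observable, and so is $\lambda_b=\ell(b)/m_b$.

To see the idea, plot the cumulative sums of column $b$ against those of column $b^+$. Affiliation makes this path concave. The log shows the path up to row $b$, and it shows the endpoint. The hidden part lies above the chord, which has slope $\lambda_b$. It lies below the extension of the last visible segment, which has slope $\kappa_b$. Conversely, any slope between the two gives a concave continuation: follow that slope to the final height, then stay flat.

This suggests one rule for both bounds. Choose slopes $s_b\in[\lambda_b,\kappa_b]$. Let $\pi^s$ agree with $\pi$ on the win cells and on column $b_{\max}$. Fill in the other columns, from the largest bid downward, by

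$$T^s_b(k)=\min\{\ell(b),\ s_b\,Y^s_b(k)\},\qquad k>b, \tag{2}$$

where the superscript marks quantities computed from $\pi^s$. In words, column $b$ copies $s_b$ times its neighbor until its lost mass is used up. Appendix A.1 shows that every $\pi^s$ is an affiliated completion and that

$$F_L=F^\lambda\le F\le F^\kappa=F_U\qquad\text{on }\{1,\dots,b_{\max}\}.$$

Table 1: Rule (2) at its two extremes, in units of $1/30$. Each triple lists the cells for bids $1,2,3$, with hidden cells in bold. Here $\lambda=(1/2,1/2)$ and $\kappa=(3/4,2)$.

| Price | $\pi^\lambda$ | $F_L$ | $\pi^\kappa$ | $F_U$ |
|---|---|---|---|---|
| 1 | 3, 4, 1 | 8 | 3, 4, 1 | 8 |
| 2 | **2**, 4, 2 | 16 | **3**, 4, 2 | 17 |
| 3 | **1**, **2**, 4 | 23 | **1**, **4**, 4 | 26 |
| 4 | **1**, **2**, **4** | – | **0**, **0**, **4** | – |

The rule also simplifies the upper bound itself, whose inner minima turn out to be redundant.

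**Corollary 1** (One formula for the band)**.** *If $\pi$ is affiliated and every $\kappa_b$ is finite, then for $k\le b_{\max}$,*

$$F^s(k)=\mathbb P(W{=}1,Z\le k)+\sum_{b<k}\min\Big\{\ell(b),\ \sum_{j=b+1}^k\pi(j,\lceil j\rceil)\prod_{b\le a<j}s_a\Big\}.$$

*Every value in $[F_L(k),F_U(k)]$ is attained by an affiliated completion.*

### 2.3 What the largest bid reveals

An auction entered at $b_{\max}$ shows its price whenever that price is at most $b_{\max}$. The left side of

$$\mathbb P(Z\le k,\ B=b_{\max})=F(k)-C_\theta\big(F(k),G(b_{\max}-1)\big) \tag{3}$$

is therefore observed for every $k\le b_{\max}$. The right side is strictly monotone in each of its two unknowns. At $k=b_0$ the value $F(k)$ is observed, so (3) gives $\theta$. At any other $k$ it then gives $F(k)$.

## 3 COMPARISON WITH THE ORIGINAL PROOF

Table 2: What each proof of Theorem 1 uses.

| | Original proof | This proof |
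|---|---|---|
| Facts quoted on stochastic orders | likelihood-ratio order is transitive and implies hazard-rate order | none |
| Arguments bounding $F$ in (i) | a hazard comparison and an induction | one induction |
| Extremal constructions | two | one |
| Affiliation checks | two, on neighboring columns | one, on all pairs |
| Copula identities in (ii) | one for $\theta$, another for $F$ | one for both |
| Functions inverted to find $F$ | vary with the price | one |
| Induction in (ii) | over prices | none |
| Vanishing denominators | not discussed | covered |

**Part (i) needs fewer ingredients.** The lower bound no longer has an argument or a construction of its own. Hazards enter only at the end, to match $F^\lambda$ with the stated formula for $F_L$. The written length is comparable to the original because we quote no outside facts and treat empty cells.

**Part (ii) shrinks to a paragraph.** The original works with $\mathbb P(Z=k,B\ge k)$, which involves both $F(k)$ and $F(k-1)$ and so leads to a recursion. Identity (3) involves $F(k)$ alone.

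## 4 RELATED WORK

The theorem and both extremal laws are due to Anonymous (2026). We keep that paper's inequality $T_b\le\kappa_bY_b$, its front-loading with a downward induction, and its use of $F(b_0)$ as an anchor. It traces the lower bound to Slud & Rubinstein (1983) and the proportional completion to Thijs et al. (2002). What we add to part (i) is the free slope, which brings the lower bound into the same argument, and a direct check of affiliation.

The concave path of Section 2.2 is the familiar description of the likelihood-ratio order through ordinal dominance and ROC curves (Lehmann & Rojo, 1992). Dümbgen & Mösching (2023) prove it in general, along with the block form of (1) that opens our proof. We use the picture only as motivation and derive the inequalities directly.

Inverting one section of a copula to recover a latent CDF is a standard device in sample-selection models (Arellano & Bonhomme, 2017). Our proof of part (ii) applies it with the auctions at $b_{\max}$ as the selected sample. This replaces the recursion that the original adapts from Zheng & Klein (1995). Proposition A.3 of Anonymous (2026) uses a cumulative identity similar to (3) to find $\theta$ from additional fixed-bid records, but returns to the recursion for $F$.

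## 5 DISCUSSION

Both halves of the theorem start from the column of the largest bid. Under affiliation, each column restricts the one before it through an interval of slopes, and the ends of these intervals give the sharp bounds. Under a copula family, the last column and the number $F(b_0)$ already determine $\theta$ and $F$ up to $b_{\max}$. The estimation guarantee of Anonymous (2026, Theorem 2) uses only the statement of part (ii), so it can rest on the present proof unchanged.

## AI USE STATEMENT

This note was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Market-price learning under endogenous bid censoring: Limits, identification, and correction. Under review at ICLR 2027, 2026.

Manuel Arellano and Stéphane Bonhomme. Quantile selection models with an application to understanding changes in wage inequality. *Econometrica*, 85(1):1–28, 2017.

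Lutz Dümbgen and Alexandre Mösching. On stochastic orders and total positivity, 2023. arXiv:2209.07868.

Erich L. Lehmann and Javier Rojo. Invariant directional orderings. *The Annals of Statistics*, 20(4):2100–2110, 1992.

Paul R. Milgrom and Robert J. Weber. A theory of auctions and competitive bidding. *Econometrica*, 50(5):1089–1122, 1982.

Eric V. Slud and L. V. Rubinstein. Dependent competing risks and summary survival curves. *Biometrika*, 70(3):643–649, 1983.

Herbert Thijs, Geert Molenberghs, Bart Michiels, Geert Verbeke, and Desmond Curran. Strategies to fit pattern-mixture models. *Biostatistics*, 3(2):245–265, 2002.

Ming Zheng and John P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82(1):127–138, 1995.

## A PROOFS

### A.1 Identification

*Proof of Theorem 1(i).*

**Step 1 (the two slopes).** Fix $b<b_{\max}$ and $k>b$, and abbreviate $T=T_b(k)$ and $Y=Y_b(k)$. If every row of $I$ precedes every row of $J$, summing (1) gives

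$$\pi(J,b)\,\pi(I,b^+)\le\pi(I,b)\,\pi(J,b^+).$$

With $I=(b,k]$ and $J=(k,K]$, this reads $(\ell(b)-T)Y\le T(m_b-Y)$, that is, $\ell(b)Y\le m_bT$. With $I=\{z\}$, $z\le b$, and $J=(b,k]$, it reads $T\pi(z,b^+)\le\pi(z,b)Y$. Hence

$$\lambda_bY_b(k)\le T_b(k)\le\kappa_bY_b(k). \tag{4}$$

At $k=K$ we get $\ell(b)\le\kappa_bm_b$. If $m_b=0$, column $b^+$ has its mass in rows $z\le b$, so $\kappa_b<\infty$ and $\ell(b)=0$. In all cases, then, $\lambda_b\le\kappa_b$ and $\lambda_bm_b=\ell(b)$.

**Step 2 (every $\pi^s$ is an affiliated completion).** Suppose the columns after $b$ have been completed and satisfy (1) among themselves, as is trivially true of column $b_{\max}$ alone. The right side of (2) is nonnegative and nondecreasing in $k$. It equals $\ell(b)$ at $k=K$, since $Y_b^s(K)=m_b$ and $s_b\ge\lambda_b$. So (2) completes column $b$.

We check (1) for $z<z'$ and $b'>b$. If $z'\le b$, all four cells are win cells and (1) is inherited from $\pi$. We may therefore assume $z'>b$ and $\pi^s(z',b)>0$.

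For finite $s_b$,

$$\pi^s(z',b)\le s_b\,\pi^s(z',b^+),\qquad s_b\,\pi^s(z,b^+)\le\pi^s(z,b).$$

The first inequality holds because the cap in (2) can only reduce an increment. The second follows from $s_b\le\kappa_b$ when $z\le b$. When $z>b$ it is an equality, because mass remains for row $z'$ and so the cap has not been reached at $z$. Applying (1) to columns $b^+\le b'$ in the middle step, we obtain

$$\pi^s(z',b)\,\pi^s(z,b')\le s_b\,\pi^s(z',b^+)\,\pi^s(z,b')\le s_b\,\pi^s(z,b^+)\,\pi^s(z',b')\le\pi^s(z,b)\,\pi^s(z',b').$$

For $s_b=\infty$, rule (2) puts all of $\ell(b)$ in row $b+1$, so $z\le b$. Since $\kappa_b=\infty$, we have $\pi(z,b^+)=0<\pi(y,b^+)$ for some $y>b$. Then $\pi(y,b^+)\pi(z,b')\le\pi(z,b^+)\pi(y,b')=0$. The win cell $(z,b')$ is thus empty, and the left side of (1) vanishes.

**Step 3 (comparison).** Fix $k\le b_{\max}$. In every completion,

$$F(k)=\mathbb P(W{=}1,Z\le k)+\sum_{b<k}T_b(k), \tag{5}$$

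$$Y_b(k)=\pi\big((b,\min(k,b^+)],b^+\big)+\mathbf 1\{b^+<k\}\,T_{b^+}(k)\qquad(b<k), \tag{6}$$

and the first term on each right side is a sum of win cells. Drop $k$ from the notation. At the largest $b<k$, (6) gives $Y^\lambda_b=Y_b=Y^\kappa_b$. Whenever $Y^\lambda_b\le Y_b\le Y^\kappa_b$, (2) and (4) give

$$T^\lambda_b\le\lambda_bY_b\le T_b\le\min\{\ell(b),\kappa_bY_b\}\le T^\kappa_b,$$

and (6) passes the ordering on to $Y$ at the preceding bid. By induction it holds at every $b<k$, so (5) yields $F^\lambda(k)\le F(k)\le F^\kappa(k)$.

**Step 4 (the formulas).** At $s=\kappa$, substituting (6) into (2) gives the recursion that defines $M_b(k)$. So $F^\kappa(k)=F_U(k)$.

At $s=\lambda$ the cap has no effect, because $\lambda_bm_b=\ell(b)$. Thus $\pi^\lambda(z,b)=\lambda_b\pi^\lambda(z,b^+)$ for $z>b$. For $b<j\le b_{\max}$, iterating shows that on rows $[j,K]$ column $b$ is a multiple of column $\lceil j\rceil$. The identity $\pi^\lambda(j,a)=d(j)\,\pi^\lambda([j,K],a)$ holds at $a=\lceil j\rceil$ by the definition of $d$, and hence at $a=b$. Row $j$ therefore takes the fraction $d(j)$ of the mass left in column $b$, and

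$$\ell(b)-T^\lambda_b(k)=\ell(b)\prod_{j=b+1}^k(1-d(j)).$$

So $F^\lambda(k)=F_L(k)$. The laws $\pi^\lambda$ and $\pi^\kappa$ were defined without reference to $k$, so each attains its bound on the whole range. □

*Proof of Theorem 1(ii).* Put $v=G(b_{\max}-1)$, which lies in $(0,1)$ because $b_0<b_{\max}$, and let

$$r_\theta(u)=u-C_\theta(u,v)=\int_0^u\!\!\int_v^1c_\theta(x,y)\,dy\,dx.$$

This function strictly increases in $u\in[0,1]$ because $c_\theta>0$. For $0<u<1$ it strictly decreases in $\theta$ by hypothesis. For $k\le b_{\max}$, the quantity $H(k)=\pi([1,k],b_{\max})$ is a sum of win cells, and

$$H(k)=\mathbb P(Z\le k)-\mathbb P(Z\le k,\ B\le b_{\max}-1)=r_\theta(F(k)).$$

Since $Z\le b_0$ implies a win, $F(b_0)\in(0,1)$ is also a sum of win cells. The recovery is now in sequence. First read off $F(b_0)$. Next, $\theta$ is the unique solution of $r_\theta(F(b_0))=H(b_0)$. Finally, $F(k)=r_\theta^{-1}(H(k))$ for $k=1,\dots,b_{\max}$. □

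### A.2 The formula for the band

*Proof of Corollary 1.* Fix $k\le b_{\max}$. For $b<k$, let $N_b$ be the sum over $j$ in the statement and let $A_b$ be the first term on the right of (6). By (5), it suffices to show $T^s_b(k)=\min\{\ell(b),N_b\}$.

If $b^+\ge k$, then $N_b=s_bA_b$ and the claim is (2). Otherwise $N_b=s_b(A_b+N_{b^+})$ and $A_b+\ell(b^+)=m_b$. Downward induction then gives

$$T^s_b(k)=\min\big\{\ell(b),\ s_b\big(A_b+\min\{\ell(b^+),N_{b^+}\}\big)\big\}=\min\{\ell(b),\ s_bm_b,\ N_b\}.$$

The middle entry can be dropped because $s_bm_b\ge\ell(b)$.

The resulting formula is continuous in $s$. Along the segment from $\lambda$ to $\kappa$, it therefore takes every value between $F_L(k)$ and $F_U(k)$, and each $\pi^s$ is an affiliated completion by Step 2. □
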